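# Bridge Estimators and Their Lasso Limit: A Short Proof

Claude

*Autonomous unpublished manuscript*

The main theorem of Fu (1998) concerns bridge-penalized estimating equations whose estimating function is continuously differentiable with positive semidefinite Jacobian. It states that the solution is unique, depends continuously on the penalty parameters, and converges as the exponent $\gamma$ decreases to 1. A short, self-contained proof is given, with no induction on the dimension and no implicit function theorem. The convergence claim needs a correction: a finite limit exists if and only if the equations at $\gamma=1$ have a solution. This condition always holds for least squares, and it holds whenever the unpenalized equations have a root. Under it, the limit is the lasso solution that minimizes $\sum|\beta_j|\log|\beta_j|$. The proof requires neither a likelihood, nor a symmetric Jacobian, nor uniqueness of the lasso solution.

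**Key Words:** Bridge regression; Entropy; Estimating equations; Lasso; Monotone map; Shooting method.

## 1. INTRODUCTION

In the linear model $y=X\beta+\varepsilon$, bridge regression (Frank and Friedman 1993) estimates $\beta\in\mathbf R^p$ by minimizing the residual sum of squares, RSS, plus a penalty $\lambda\sum|\beta_j|^\gamma$. The exponent $\gamma=2$ gives ridge regression (Hoerl and Kennard 1970), and $\gamma=1$ gives the lasso (Tibshirani 1996). Fu (1998) replaced the gradient of RSS by a general function $S$ with positive semidefinite Jacobian. His Theorem 1 asserts that the penalized equations have a unique, continuous solution for $\gamma>1$, and that this solution has a limit as $\gamma\to1+$. From it he derived the identification of the limit with the lasso (his Theorem 2) and the convergence of the shooting algorithm (his Theorem 3). He later applied the penalty to generalized estimating equations (Fu 2003).

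The hard part of Theorem 1 is the limit. When the lasso solution is unique, boundedness and compactness suffice. A semidefinite Jacobian, however, allows a continuum of lasso solutions, and one must show that the bridge estimators settle on one of them. Moreover, $S$ need not be a gradient, so there may be no objective function to work with. Fu's argument, given in outline, eliminates one coordinate at a time by the implicit function theorem and then compares two perturbed equations.

The ideas used here come from other areas. Landers and Rogge (1981) and Fischer (1983) showed that best $L_\gamma$ approximations converge, as $\gamma\to1+$, to a best $L_1$ approximation singled out by an entropy criterion. This is the closest earlier work, and the function $t\log t$ below is taken from it. Comparing a perturbed problem with its limit in order to select a solution is a standard device; see Browder (1966) for variational inequalities and Attouch (1996) for minimization. Our one lemma is a form of the linearization argument of Minty (1962). We prove everything that we use from these sources.

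In this article, the limit is obtained by adding two inequalities in which $S$ cancels. Section 2 states the theorem and its consequence for penalized regression. Section 3 treats the algorithms. Section 4 shows by example why the original statement must be corrected, and Section 5 compares the proofs. All three theorems are proved in the Appendix.

## 2. THE BRIDGE ESTIMATORS AND THEIR LIMIT

The data are fixed and are suppressed from the notation. Throughout, $S:\mathbf R^p\to\mathbf R^p$ is continuously differentiable, and its Jacobian $J$ satisfies $v^TJ(\beta)v\ge0$ for all $v$ and $\beta$. We do not assume that $J$ is symmetric. Write $\|\cdot\|$ for the Euclidean norm, and put

$$P_\gamma(\beta)=\sum_j|\beta_j|^\gamma,\qquad H(\beta)=\sum_j|\beta_j|\log|\beta_j|,$$

with $0\log0=0$. For $\lambda>0$ and $\gamma\ge1$, the penalized equations, Fu's problem (P3), are

$$S_j(\beta)+\lambda\gamma|\beta_j|^{\gamma-1}\operatorname{sign}(\beta_j)=0,\qquad j=1,\dots,p.\tag{E}$$

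When $\gamma=1$ and $\beta_j=0$, the $j$th equation has its usual meaning $|S_j(\beta)|\le\lambda$. Let $K$ be the set of solutions at $\gamma=1$, which we call the lasso solutions.

**Theorem 1.** *Let $S$ be continuously differentiable on $\mathbf R^p$ with positive semidefinite Jacobian.*

1. *For $\lambda>0$ and $\gamma>1$, (E) has exactly one solution $\hat\beta(\lambda,\gamma)$, and this solution is continuous in $(\lambda,\gamma)$.*
2. *Fix $\lambda>0$ and let $\gamma\to1+$. If $K$ is nonempty, then $\hat\beta(\lambda,\gamma)$ converges to the unique minimizer of $H$ on $K$. If $K$ is empty, then $\|\hat\beta(\lambda,\gamma)\|\to\infty$.*
3. *$K$ is nonempty if $\|S(w)\|_\infty<\lambda$ for some $w$. In particular, it is nonempty if $S$ has a zero.*

**Remark 1.** Fu's Theorem 1 asserts convergence without any condition on $K$. In that form it is false, as Section 4 shows. Part 2 proves convergence in every case in which a finite limit exists, so the added condition cannot be weakened.

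When $S$ is the gradient of a loss $L$, there is also a penalized regression, Fu's problem (P2):

$$\min_\beta\ G_\gamma(\beta),\qquad G_\gamma=L+\lambda P_\gamma.\tag{R}$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $S=\nabla L$, and let $\lambda>0$.*

1. *For every $\gamma\ge1$, problems (E) and (R) have the same solutions.*
2. *If $L$ is bounded below, then $\hat\beta(\lambda,\gamma)$ converges as $\gamma\to1+$ to the minimizer of $G_1$ with the least value of $H$. If in addition $J$ is positive definite, this limit is the only minimizer of $G_1$.*

**Remark 2.** Taking $L=\mathrm{RSS}$ gives Fu's Theorem 2, and it also gives convergence for designs of any rank. Since deviances are nonnegative, the result likewise covers any deviance that is convex and twice continuously differentiable on $\mathbf R^p$.

## 3. CONVERGENCE OF THE ALGORITHMS

Let $L=\mathrm{RSS}$, and let $x_j$ be the $j$th column of $X$. Both of Fu's algorithms sweep through $j=1,\dots,p$, replacing $\beta_j$ by the solution of the $j$th equation of (E) with the other coordinates held fixed. Equivalently, each update minimizes $G_\gamma$ in one coordinate.

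For $\gamma>1$, the scalar equation is solved by a modified Newton–Raphson method, and we take that solution to be exact, as Fu does. For $\gamma=1$, the solution is the shooting update

$$\beta_j\leftarrow-\frac{\operatorname{sign}(S_0)\,(|S_0|-\lambda)_+}{2\|x_j\|^2},$$

where $S_0$ is the value of $S_j$ with $\beta_j$ set to zero. Let $\beta^{(m)}$ be the iterate after $m$ sweeps.

**Theorem 3.** *Let $L=\mathrm{RSS}$, $\lambda>0$ and $\gamma\ge1$, and suppose that $X$ has no zero column. From any starting point, the iterates $\beta^{(m)}$ are bounded and all their cluster points solve (R). They therefore converge whenever (R) has a unique solution, in particular when $\gamma>1$ or $X$ has full column rank.*

This covers the setting of Fu's Theorem 3, where the iteration starts from $(X^TX)^{-1}X^Ty$ and the estimator is unique. The proof is a standard descent argument (compare Luo and Tseng 1992; Tseng 2001). It is included to show that the shooting method needs no passage to the limit in $\gamma$. For convergence of the iterates when the lasso solution is not unique, see Khare and Rajaratnam (2014).

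## 4. EQUATIONS WITHOUT A LASSO SOLUTION

Both examples have $\lambda=1$ and a positive definite Jacobian.

**Example 1.** Let $p=1$ and $S(\beta)=-2-e^{-\beta}$. Since $S<-2$, equation (E) gives

$$\hat\beta>(2/\gamma)^{1/(\gamma-1)}\to\infty\qquad\text{as }\gamma\to1+.$$

The base case of Fu's induction overlooks this possibility. It concludes that the limit is 0 whenever the graphs of $S$ and $-\lambda\operatorname{sign}$ do not meet.

**Example 2.** Allowing infinite limits in each coordinate does not repair the statement. Let $h(t)=2\sin(\operatorname{arsinh}t)$, so that $|h'|\le2$ and $|h''(t)|\le4/(1+t^2)$. For $p=2$, define

$$S_2=2\arctan\big(\beta_2-h(\beta_1)\big),\qquad S_1=4\pi\arctan\beta_1-30-h'(\beta_1)S_2.$$

The Jacobian is $q\,vv^T+r\,uu^T$, where $v=(-h'(\beta_1),1)^T$, $u=(1,0)^T$, and

$$q=\frac{2}{1+(\beta_2-h(\beta_1))^2}>0,\qquad r=\frac{4\pi}{1+\beta_1^2}-h''(\beta_1)S_2>0.$$

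It is therefore positive definite. Because $S_1<2\pi^2+2\pi-30<-2$, we have $\hat\beta_1\to\infty$ as in Example 1. By continuity, $h(\hat\beta_1)$ takes each of the values 0 and 2 at exponents arbitrarily close to 1.

When $h(\hat\beta_1)=0$, the second equation gives $\hat\beta_2=0$. When $h(\hat\beta_1)=2$, its left side is increasing in $\beta_2$ and equals $\gamma-\pi/2$ at $\beta_2=1$, so $\hat\beta_2>1$ for $\gamma<\pi/2$. Hence $\hat\beta_2$ has no limit, finite or infinite.

## 5. DISCUSSION

The only earlier argument we know for the limit with a general $S$ is Fu's. His proof of Theorem 1 uses two inductions on $p$, implicit differentiation of partial solutions, an almost-sure exclusion of zero coordinates, and a uniform error bound that is only sketched. Standard results replace only part of this. The theory of monotone maps gives existence and uniqueness, and compactness then gives convergence if the lasso solution is unique. The entropy theorems cited in Section 1 allow many solutions, but they concern best approximation, where there is an objective to minimize.

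The proof below rests on one inequality, (A.5), which does not involve $S$. It bounds the estimators and identifies their limit at the same time. The penalty is never differentiated twice, so zero coordinates need no separate treatment, and the conclusions hold for every data set satisfying the hypotheses. The tools are convexity, compactness and, for existence alone, the contraction principle.

## APPENDIX: MATHEMATICAL PROOFS

Integrating the Jacobian along a segment shows that $S$ is monotone:

$$\big(S(w)-S(b)\big)^T(w-b)=\int_0^1(w-b)^TJ\big(b+t(w-b)\big)(w-b)\,dt\ge0.\tag{A.1}$$

**Lemma 1** (after Minty). *Let $\lambda>0$ and $\gamma\ge1$. Each of the following conditions holds if and only if $b$ solves (E):*

$$\lambda P_\gamma(b)-\lambda P_\gamma(w)\le S(b)^T(w-b)\quad\text{for all }w;\tag{A.2}$$

$$\lambda P_\gamma(b)-\lambda P_\gamma(w)\le S(w)^T(w-b)\quad\text{for all }w.\tag{A.3}$$

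*Proof.* Equation (E) says that $-S(b)$ is a subgradient of the convex function $\lambda P_\gamma$ at $b$, which is (A.2). By (A.1), (A.2) implies (A.3). Conversely, apply (A.3) at $w_t=b+t(w-b)$, $0<t\le1$. Convexity gives $P_\gamma(b)-P_\gamma(w_t)\ge t\,[P_\gamma(b)-P_\gamma(w)]$. Dividing by $t$ and letting $t\to0$ yields (A.2). □

**Proof of Theorem 1.**

*Part 1.* Write (E) as $F(\beta)=0$, where $F=S+D$ and $D=\lambda\nabla P_\gamma$. Each $D_j$ is a continuous, strictly increasing function of $\beta_j$ alone. By (A.1),

$$\big(F(b)-F(c)\big)^T(b-c)>0\qquad\text{for }b\ne c,$$

so $F$ has at most one zero. Also by (A.1), $\lambda\gamma\|\beta\|_\infty^\gamma\le D(\beta)^T\beta\le(F(\beta)-S(0))^T\beta$, and hence

$$\lambda\gamma\|\beta\|_\infty^{\gamma-1}\le\|F(\beta)-S(0)\|_1.\tag{A.4}$$

Thus $\|F\|$ tends to infinity with $\|\beta\|$ and attains its minimum at some point $b$.

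To find a zero, we take one implicit Euler step from $b$, a familiar device for monotone maps (Brézis 1973). For $t>0$, the map $I+tD$ acts on each coordinate as a bijection of $\mathbf R$ that does not shrink distances. Its inverse $R$ is therefore 1-Lipschitz. Put $T(c)=R(b-tS(c))$. Since $b=R(b+tD(b))$,

$$\|T(c)-b\|\le t\|S(c)+D(b)\|,\qquad\|T(c)-T(c')\|\le t\|S(c)-S(c')\|.$$

On the closed unit ball about $b$, the function $S$ is bounded and Lipschitz. So, for small $t$, $T$ is a contraction of this ball into itself. Its fixed point $c$ satisfies $b-c=tF(c)$. If $F(c)\ne0$, then $b\neq c$, and strict monotonicity gives $\|F(c)\|^2<F(b)^TF(c)$. This implies $\|F(c)\|<\|F(b)\|$, contrary to the choice of $b$. Hence $F(c)=0$.

For continuity, let $(\lambda_k,\gamma_k)\to(\lambda,\gamma)$ with $\lambda>0$ and $\gamma>1$. The solutions $\hat\beta(\lambda_k,\gamma_k)$ are bounded by (A.4). Every cluster point solves (E) at $(\lambda,\gamma)$, and so equals $\hat\beta(\lambda,\gamma)$.

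*Part 2.* Write $b_\gamma=\hat\beta(\lambda,\gamma)$. Passing to the limit in (A.3) shows that every cluster point of $b_\gamma$ as $\gamma\to1+$ lies in $K$. If $K$ is empty, it follows that $\|b_\gamma\|\to\infty$.

Otherwise, take any $z\in K$. Apply (A.2) to $b_\gamma$ with $w=z$, and apply (A.3), at exponent 1, to $z$ with $w=b_\gamma$:

$$\lambda P_\gamma(b_\gamma)-\lambda P_\gamma(z)\le S(b_\gamma)^T(z-b_\gamma),$$

$$\lambda P_1(z)-\lambda P_1(b_\gamma)\le S(b_\gamma)^T(b_\gamma-z).$$

When these are added, the right sides cancel. Moreover, $e^u-1\ge u$ gives $t^\gamma-t\ge(\gamma-1)\,t\log t$ for $t\ge0$. Therefore

$$H(b_\gamma)\ \le\ \frac{P_\gamma(b_\gamma)-P_1(b_\gamma)}{\gamma-1}\ \le\ \frac{P_\gamma(z)-P_1(z)}{\gamma-1}\ \longrightarrow\ H(z)\qquad(\gamma\to1+).\tag{A.5}$$

The function $H$ is continuous and tends to infinity with $\|\beta\|$. By (A.5), $b_\gamma$ stays bounded as $\gamma\to1+$, and each of its cluster points minimizes $H$ on $K$.

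It remains to show that $H$ has only one minimizer on $K$. Let $a\ne c$ be points of $K$, with midpoint $m$. Condition (A.3) is convex in $b$, so $m\in K$. Adding (A.3) for $a$ and for $c$, both with $w=m$, cancels $S$ again and gives

$$P_1(a)+P_1(c)\le2P_1(m).$$

The triangle inequality is thus an equality in every coordinate: $|m_j|=(|a_j|+|c_j|)/2$ and $a_jc_j\ge0$. Since $a\ne c$, it follows that $|a_j|\ne|c_j|$ for some $j$. Strict convexity of $t\log t$ on $[0,\infty)$ now gives $H(m)<(H(a)+H(c))/2$, so $a$ and $c$ cannot both be minimizers. (For least squares, the agreement of signs among lasso solutions is well known; see Tibshirani 2013.)

*Part 3.* Since $t^\gamma\ge t-1$ for $t\ge0$, we have $P_\gamma\ge P_1-p$. Then (A.3) at the given $w$ yields

$$\big(\lambda-\|S(w)\|_\infty\big)P_1(b_\gamma)\le\lambda p+\lambda P_\gamma(w)+S(w)^Tw.$$

So $b_\gamma$ stays bounded as $\gamma\to1+$, and $K$ is nonempty by Part 2. □

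**Proof of Theorem 2.** By (A.1), $L$ is convex, and so

$$S(b)^T(w-b)\le L(w)-L(b)\le S(w)^T(w-b).$$

Thus (A.2) implies that $b$ minimizes $G_\gamma$, which in turn implies (A.3). Lemma 1 gives Part 1.

If $L$ is bounded below, then $G_1$ tends to infinity with $\|\beta\|$ and has a minimizer. Hence $K$ is nonempty, and Theorem 1 gives the limit. If $J$ is positive definite, then $G_1$ is strictly convex and its minimizer is unique. □

**Proof of Theorem 3.** As a function of $\beta_j$, the objective $G_\gamma$ is $\|x_j\|^2\beta_j^2$ plus a convex function. An update that moves $\beta_j$ by $\delta$ therefore lowers $G_\gamma$ by at least $\|x_j\|^2\delta^2$. Since $G_\gamma\ge\lambda P_\gamma\ge0$, the iterates are bounded and $\beta^{(m)}-\beta^{(m-1)}\to0$.

The $j$th equation of (E) holds just after the $j$th update. Consequently, $\beta^{(m)}$ solves (E) with $S$ replaced by $S+e^{(m)}$, where

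$$e^{(m)}_j=2\sum_{i>j}x_j^Tx_i\big(\beta_i^{(m-1)}-\beta_i^{(m)}\big)\to0.$$

Part 1 of Theorem 2, applied to the loss $\mathrm{RSS}+\beta^Te^{(m)}$, gives

$$G_\gamma(\beta^{(m)})\le G_\gamma(w)+(w-\beta^{(m)})^Te^{(m)}\qquad\text{for all }w.$$

Hence every cluster point minimizes $G_\gamma$. If $\gamma>1$ or $X$ has full column rank, then $G_\gamma$ is strictly convex and its minimizer is unique. □
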